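# Robustness of Nonlinear ICA with Weak Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear ICA the scale of a source is a convention. Once the mixing is required to be nearly isometric, the scales become part of the model, and they may differ by orders of magnitude. We ask how weak a source can be before a small distortion makes it unrecoverable. For bounded sources with ranges $\ell_1\ge\dots\ge\ell_d$ and mean square distortion $\varepsilon^2$, we determine the worst-case error of every source, up to constants that do not depend on the ranges. All sources are locally identifiable with relative squared error $O(\varepsilon^2)$, however weak they are. Globally, weak sources can be relabelled on parts of the data manifold, and the isoperimetric profile of the latent box gives the resulting error. Source $j<d$ is lost when $\varepsilon^2$ reaches the order $\ell_j/\ell_1$. The weakest source is protected by orientation, and its range does not enter the rate.

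## 1 Introduction

Independent non-Gaussian sources can be identified from linear mixtures (Comon, 1994), but not from general nonlinear mixtures (Hyvärinen & Pajunen, 1999). Identifiability returns when the mixing is a local isometry (Horan et al., 2021). Buchholz & Schölkopf (2024) asked whether this survives misspecification, and bounded the error of the recovered sources by the average deviation of the mixing from an isometry. Nelson et al. (2026) gave uniform error bounds for bi-Lipschitz decoders.

Both works first recover the sources up to a rigid motion and then apply linear ICA. Their constants depend on the latent domain or on the spectrum of the covariance. This matters, because an isometric model cannot normalize its sources. A factor that changes the observations only slightly must have a short range. A bound of size $\varepsilon\ell_1$ on the latent displacement says nothing about a source whose range is smaller than $\varepsilon\ell_1$.

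We study whether such weak sources are really lost. Our contributions are the following.

1. We show that the two-step method is very sensitive to scales. With two sources it can fail at $\varepsilon\approx(\ell_2/\ell_1)^2$.
2. We prove a rigidity theorem for near isometries between boxes that is uniform in all side lengths. It identifies every source up to a locally constant signed permutation.
3. We deduce a global error bound for each source in terms of the isoperimetric profile of the latent box.
4. We construct indistinguishable models that attain this bound for every choice of scales. This gives the minimax rate.

Section 2 fixes the setting, and Section 3 explains the two ways in which weak sources cause errors. The local result is in Section 4 and the global results are in Section 5. Proofs are in the appendices. Throughout, $c,C>0$ depend only on the dimension $d\ge2$ and the density bound $\Lambda\ge2$ introduced below, and $a\asymp b$ means $ca\le b\le Ca$.

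## 2 Setting

A *box* is a product of bounded open intervals. We center all latent boxes at the origin and order their side lengths, which we call *scales*, as $\ell_1\ge\dots\ge\ell_d$. A *model* $(f,\mathbb P,\Omega)$ generates observations $X=f(S)$ with $S\sim\mathbb P$, and satisfies the following assumption.

**Assumption 2.1.** The set $\Omega\subset\mathbb R^d$ is a box and $f:\Omega\to\mathbb R^D$ is a $C^1$ embedding. The density of $\mathbb P$ with respect to the uniform distribution $\mu$ on $\Omega$ lies in $[\Lambda^{-1},\Lambda]$.

Independent sources with densities bounded above and below on intervals are of this form. Our upper bounds use only Assumption 2.1, and our lower bounds use independent sources.

Two models $(f,\mathbb P,\Omega)$ and $(g,\mathbb Q,\Omega')$ are *equivalent* if $f(\Omega)=g(\Omega')$ and $f_*\mathbb P=g_*\mathbb Q$. The second model then proposes the sources $\hat S=g^{-1}(X)$. Its scales $\ell_i'$ are arbitrary, and its uniform distribution is denoted by $\mu'$.

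Let $\sigma_i$ be the singular values of $Df$. We measure distortion by
$$
\theta(f)^2=\int_\Omega a_f^2\,d\mu,\qquad a_f^2=\sum_{i=1}^d\big[(\sigma_i-1)^2+(\sigma_i^{-1}-1)^2\big].
$$
This is the quantity $\Theta_2^2(f,\Omega)$ of Buchholz & Schölkopf (2024), divided by the volume of $\Omega$. Like them, we measure recovery by the correlation coefficient $\rho$ and by
$$
\mathrm{MCC}(S,\hat S)=\max\frac1d\sum_j|\rho(S_j,\hat S_{k_j})|,
$$
where the maximum is over permutations $(k_1,\dots,k_d)$. Weak and strong sources count equally in this score.

## 3 Scales and Approximate Identifiability

A thin body is easy to bend and easy to twist. The two deformations have different consequences for learning.

Bending makes the constant in the rigidity theorem of Friesecke et al. (2002) degenerate on thin domains. It also defeats the two-step method. For $D=d$ the most isometric encoder is a rigid motion, so the method of Buchholz & Schölkopf returns an affine function of $X$.

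**Proposition 3.1.** *Let $d=D=2$, let $S$ be uniform with scales $(1,h)$, and let $0<\varepsilon\le h\le1$. There is a mixing $f$ with $\theta(f)\le C\varepsilon$ such that every nonconstant affine function $Y$ of $f(S)$ satisfies*
$$
1-|\rho(S_2,Y)|\ge c\min(1,\varepsilon^2/h^4).
$$

The proof is in Appendix D. This loss can be avoided by requiring the recovered sources to fill a box. A linear precedent is the result of Lewicka & Müller (2011): tangential boundary conditions make Korn's constant on thin shells uniform in the thickness, away from Killing fields.

Twisting cannot be avoided in this way. Give sources $j$ and $j+1$ a half turn, but only in a corner of the box of width $r\ge\ell_j$. This is a position-dependent rotation in the spirit of Hyvärinen & Pajunen (1999), and it can be made to preserve the uniform distribution. The corner has probability about
$$
v(r)=\prod_{i=1}^d\min(1,r/\ell_i).
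$$
The map is an isometry except in a thin wall around the corner. We will see that this wall costs only $v(r)\,\ell_j/r$. This suggests the rate
$$
R_j(\delta)=\max\big\{v(r):\ 0<r\le\ell_1,\ \ v(r)\min(1,\ell_j/r)\le\delta\big\}.\tag{1}
$$
Since $v(r)/r$ is the order of the perimeter of the corner, (1) inverts the isoperimetric profile of the box. It is nondecreasing in $j$ and $\delta$. In Appendix A we check that $R_j(\delta)=1$ for $\delta\ge\ell_j/\ell_1$, and that otherwise
$$
R_j(\delta)=\max\Big\{\delta,\ \max_{2\le k<j}\Big(\prod_{i\le k}\frac{\delta\,\ell_i}{\ell_j}\Big)^{1/(k-1)}\Big\}.\tag{2}
$$

The main work is to show that nothing worse than this twist can happen.

## 4 Approximate Local Identifiability on Thin Boxes

For equivalent models let $U=f^{-1}\circ g:\Omega'\to\Omega$. A bar denotes normalized coordinates, so $\bar s_i=s_i/\ell_i$ on $\Omega$ and $\bar t_i=t_i/\ell_i'$ on $\Omega'$.

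**Theorem 4.1.** *Consider equivalent models with $\theta(f),\theta(g)\le\varepsilon$. There are a set $G\subset\Omega'$ with $\mu'(\Omega'\setminus G)\le C\varepsilon^2$ and signed permutation matrices $\Pi(t)$, $t\in G$, with the following properties.*

1. *$\int_G|\bar U(t)-\Pi(t)\bar t|^2\,d\mu'\le C\varepsilon^2$.*
2. *The $j$-th rows of $\Pi(t)$ and $\Pi(t')$ agree whenever $|t-t'|_\infty\le\ell_j$.*
3. *$\det\Pi$ is constant on $G$.*

The proof is in Appendix B. Since both domains are convex, $U$ nearly preserves distances at every scale around most points. A compactness argument then matches the faces of the two boxes. An approximate Green identity turns this qualitative matching into the rate $\varepsilon^2$.

**Remark 4.2.**

- The error in item 1 is relative to the range of each source. It stays small even when the absolute error of a strong source far exceeds the entire range of a weak one.
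- Lachapelle et al. (2023) distinguish local from global disentanglement in exact models. There the local permutation is constant on a connected support. Under misspecification it can change, and item 2 bounds from below the width of the wall needed to change it.

## 5 Optimal Recovery of Weak Sources

Write $j^*=\min(j,d-1)$.

**Theorem 5.1.** *Consider equivalent models with $\theta(f),\theta(g)\le\varepsilon$. There is a permutation $(k_1,\dots,k_d)$ such that, for all $j$,*
$$
1-|\rho(S_j,\hat S_{k_j})|\le C\,R_{j^*}(C\varepsilon^2).
$$

The proof is in Appendix C. The bound is attained for every source and every box.

**Theorem 5.2.** *Let $D>d$. For every box $\Omega$, every $\varepsilon>0$ and every $j$, there are equivalent models on $\Omega$, both with independent sources, such that $\theta(f),\theta(g)\le\varepsilon$ and*
$$
1-\max_k|\rho(S_j,\hat S_k)|\ge c\,R_{j^*}(c\varepsilon^2).
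$$

The construction is in Appendix D. To combine the two theorems, call any rule that chooses an encoder from the data manifold and the law of $X$ an *estimator*.

**Corollary 5.3.** *Let $D>d$. Among models with scales $\ell_1,\dots,\ell_d$, independent sources and $\theta(f)\le\varepsilon$,*
$$
c\,R_{d-1}(c\varepsilon^2)\ \le\ \inf_{\text{estimators}}\ \sup_{\text{models}}\ \big(1-\mathrm{MCC}(S,\hat S)\big)\ \le\ C\,R_{d-1}(C\varepsilon^2).
$$
*The upper bound is achieved by any equivalent model with $\theta(g)\le2\varepsilon$.*

It therefore suffices to minimize $\theta$ approximately over all equivalent models, without knowing the scales. The table shows some resulting rates, each capped at one.

| Scales | Minimax order of $1-\mathrm{MCC}$ |
|---|---|
| $(1,\dots,1,h)$ | $\varepsilon^2$ for every $h$ |
| $(1,h,h)$ | $\varepsilon^2$ if $\varepsilon^2\le ch$, and $1$ if $\varepsilon^2\ge Ch$ |
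| $(1,1,h,h)$ | $\varepsilon^2+\varepsilon^4/h^2$ |
| $(1,1,1,h,h)$ | $\varepsilon^2+\varepsilon^3/h^{3/2}$ |

**Remark 5.4.**

- By (2), the rates do not involve $\ell_d$. One arbitrarily weak source is harmless, because flipping it alone would reverse orientation. For $d=2$ this removes the factor $h^{-4}$ of Proposition 3.1 completely.
- The mixings in Theorem 5.2 can be taken smooth when $D\ge3d$. If $\ell_{j^*}\asymp\ell_{j^*+1}$, one can even take $D=d$ and $f=\mathrm{id}$.
- The exponent $2$ in $\theta$ cannot be lowered. For $D>d\ge3$ and $p<2$, a small $\Theta_p$ gives no recovery guarantee even on the cube (Remark D.2). The statements of Buchholz & Schölkopf include such $p$. Their proof uses the bound $\operatorname{dist}(AB,\mathrm{SO}(d))\le\frac32\operatorname{dist}(A,\mathrm{SO}(d))+\frac32\operatorname{dist}(B,\mathrm{SO}(d))$, which fails for large multiples of the identity. We use (4) below instead.

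## 6 Conclusion

Under nearly isometric mixing, a weak source can always be read off locally. What can fail is its sign and label across the data manifold, and the extent of this failure is determined by an isoperimetric problem in the stronger sources.

Our results concern exactly known distributions. The constants come partly from compactness, so their dependence on $d$ is not explicit. We have not determined the sharp rates for $\Theta_p$ with $p>2$, or for $D=d$ with widely separated weak scales.

## References

- Banyaga, A. Formes-volume sur les variétés à bord. *Enseign. Math.*, 1974.
- Buchholz, S. and Schölkopf, B. Robustness of nonlinear representation learning. *ICML*, 2024. arXiv:2503.15355.
- Cheeger, J. and Colding, T. Lower bounds on Ricci curvature and the almost rigidity of warped products. *Ann. of Math.*, 1996.
- Comon, P. Independent component analysis, a new concept? *Signal Processing*, 1994.
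- Coulhon, T. and Saloff-Coste, L. Isopérimétrie pour les groupes et les variétés. *Rev. Mat. Iberoam.*, 1993.
- Friesecke, G., James, R. and Müller, S. A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity. *Comm. Pure Appl. Math.*, 2002.
- Horan, D., Richardson, E. and Weiss, Y. When is unsupervised disentanglement possible? *NeurIPS*, 2021.
- Hyvärinen, A. and Pajunen, P. Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks*, 1999.
- Kuiper, N. On $C^1$-isometric imbeddings I, II. *Indag. Math.*, 1955.
- Lachapelle, S., Mahajan, D., Mitliagkas, I. and Lacoste-Julien, S. Additive decoders for latent variables identification and Cartesian-product extrapolation. *NeurIPS*, 2023.
- Lewicka, M. and Müller, S. The uniform Korn–Poincaré inequality in thin domains. *Ann. Inst. H. Poincaré C*, 2011.
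- Moser, J. On the volume elements on a manifold. *Trans. AMS*, 1965.
- Nash, J. $C^1$ isometric imbeddings. *Ann. of Math.*, 1954.
- Nelson, W., Fumero, M., Karaletsos, T. and Locatello, F. Statistical and structural identifiability in representation learning. *ICLR*, 2026. arXiv:2603.11970.
- Smale, S. Diffeomorphisms of the 2-sphere. *Proc. AMS*, 1959.

---

# Supplementary Material

Appendix A shows that $U$ nearly preserves distances and is nearly affine at every scale. Appendix B proves the local theorem, Appendix C the global upper bound, and Appendix D the lower bounds.

## A Notation and Auxiliary Results

**Formula (2).** On $(0,\ell_1]$ we have $v(r)=\min_{k\ge1}r^k/(\ell_1\cdots\ell_k)$. Hence $m=v(r)$ is admissible in (1) exactly when $m\le\delta$ or $m^{k-1}\le\prod_{i\le k}(\delta\ell_i/\ell_j)$ for some $k$. For $k=1$ this says $\delta\ge\ell_j/\ell_1$. If $m>\delta$ and $k\ge\max(j,2)$, the condition for $k$ implies the one for $k-1$. This proves (2).

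**Boxes.** We write $\langle u\rangle_N$ for the mean of $u$ over $N$, and $v'$ for the analogue of $v$ on $\Omega'$. On a box $N$ with sides at most $r$, changing one coordinate at a time gives
$$
\big\langle|u-\langle u\rangle_N|\big\rangle_N\le Cr\langle|\nabla u|\rangle_N.\tag{3}
$$
The *$r$-grid* of $\Omega'$ divides side $i$ into $\lceil\ell_i'/r\rceil$ equal parts. Its cells have sides at most $r$ and measure at least $2^{-d}v'(r)$.

Put $N_r(s)=\{x\in\Omega:|x-s|_\infty<r\}$, and define $N_r'(t)\subset\Omega'$ likewise. The $i$-th side of $N_r(s)$ has length between $\min(r,\ell_i)$ and $\min(2r,\ell_i)$.

**The transition map.** The upper bounds are trivial for $\varepsilon>1$, so we assume $\varepsilon\le1$ in Appendices A to C. Let $T=U^{-1}$. Then $\Lambda^{-2}\mu\le U_*\mu'\le\Lambda^2\mu$. Using operator norms, set
$$
\omega=\max(\|DU\|,\|(DU)^{-1}\|)-1,\qquad\psi(x)=\frac{x^2}{1+x}.
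$$
On $[0,\infty)$ the function $\psi$ is convex and increasing. It satisfies $\min(1,x^2)\le2\psi(x)$ and $x\le\sqrt{2\psi(x)}+2\psi(x)$.

With $a=\max(a_f\circ U,a_g)$, the chain rule gives $\omega\le2a+a^2$. Thus $\psi(\omega)\le\min(\omega,\omega^2)\le9a^2$, and
$$
\int\psi(\omega)\,d\mu'+\int\psi(\omega\circ T)\,d\mu\le C\varepsilon^2.\tag{4}
$$
These facts are symmetric in $U$ and $T$, so each lemma in this appendix also holds for $T$. The first is a Euclidean form of the segment inequality of Cheeger & Colding (1996).

**Lemma A.1.** *Let $Y,Y'$ be independent and uniform on a box $N\subset\Omega'$, and let $\xi(y,y')=\big(|Uy-Uy'|/|y-y'|-1\big)_+$. Then*
$$
\mathbb E\,\psi(\xi(Y,Y'))\le2^d\langle\psi(\omega)\rangle_N,\qquad
\Pr\big(|UY-\langle U\rangle_N|>2\operatorname{diam}N\big)\le2^{d+1}\langle\psi(\omega)\rangle_N.
$$

*Proof.* We have $\xi(Y,Y')\le\int_0^1\omega((1-\tau)Y+\tau Y')\,d\tau$. The point $(1-\tau)Y+\tau Y'$ lies in $N$. Conditioning on the endpoint with the smaller weight shows that its density is at most $2^d/|N|$. Jensen's inequality gives the first claim.

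Next,
$$
|Uy-\langle U\rangle_N|\le\operatorname{diam}N\,\big(1+\mathbb E\,\xi(y,Y')\big).\tag{5}
$$
So the second event forces $\mathbb E\,\psi(\xi(y,Y'))\ge\psi(1)=1/2$ at $y=Y$. Markov's inequality finishes the proof. ∎

**Lemma A.2.** *We have $v(r)\asymp v'(r)$ for all $r$, $\ell_i\asymp\ell_i'$ for all $i$, and $|\det DU|\le C$.*

*Proof.* By (4), some cell $N$ of the $r$-grid has $\langle\psi(\omega)\rangle_N\le C$. By Lemma A.1 and (5), $U$ maps half of $N$ into a ball of radius $Cr$. Hence $v'(r)\le Cv(r)$, and the converse follows by symmetry.

Since $\ell_1\cdots\ell_k=\min_{r>0}r^k/v(r)$, the scales are comparable. Finally, $|\det DU|\le\Lambda^2|\Omega|/|\Omega'|\le C$. ∎

Define the local energies
$$
\mathcal E_r(t)=\langle\psi(\omega)\rangle_{N_r'(t)}+\langle\psi(\omega\circ T)\rangle_{N_r(Ut)},\qquad\mathcal E^*(t)=\sup_{r>0}\mathcal E_r(t).
$$
All neighborhoods of radius $r$ have measure comparable to $v(r)$, and $v(2r)\le2^dv(r)$. Thus $\mathcal E_r\le C\mathcal E_{2r}$. Fubini's theorem and the Vitali covering lemma give
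$$
\int\mathcal E_r\,d\mu'\le C\varepsilon^2,\qquad\mu'(\mathcal E^*>\eta)\le C\varepsilon^2/\eta.\tag{6}
$$

**Lemma A.3.** *There is $K=K(d,\Lambda)\ge1$ with the following property. Let $\mathcal E^*(t)\le1$, $r>0$ and $B=N'_{Kr}(t)\cap T(N_{Kr}(Ut))$. Let $Y_1,Y_2$ be independent, each either uniform on $N_r'(t)$ or the image under $T$ of a uniform point of $N_r(Ut)$. Then $\Pr(Y_i\notin B)\le C\mathcal E_{Kr}(t)$ and*
$$
\mathbb E\Big[1_B(Y_1)1_B(Y_2)\big(|UY_1-UY_2|^2-|Y_1-Y_2|^2\big)^2\Big]\le Cr^4\mathcal E_{Kr}(t).
$$

*Proof.* The mean of $\|DU\|$ over every $N'_{r'}(t)$ is at most $C$. By (3), the means of $U$ over $N'_{r'}(t)$ and $N'_{r'/2}(t)$ differ by at most $Cr'$. Summing over dyadic radii gives $|\langle U\rangle_{N_r'(t)}-Ut|\le Cr$. The same holds for $T$. For large $K$, the first claim now follows from Lemma A.1.

On the event $Y_i\in B$, the law of $Y_i$ is at most $C$ times the uniform law on $N'_{Kr}(t)$, by Lemma A.2. Likewise, the law of $UY_i$ is at most $C$ times the uniform law on $N_{Kr}(Ut)$.

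If $Y_1,Y_2\in B$, both distances are at most $Cr$, and
$$
\big(|UY_1-UY_2|-|Y_1-Y_2|\big)_+^2\le Cr^2\min(1,\xi^2)\le Cr^2\psi(\xi).
$$
Apply Lemma A.1 on $N'_{Kr}(t)$. The negative part is treated in the same way, using $T$ on $N_{Kr}(Ut)$. ∎

We now recover coordinates from squared distances, as in classical multidimensional scaling.

**Lemma A.4.** *Let $\mathcal E^*(t)\le1$, $A\ge1$ and $r\le A\ell_i$. There is an affine function $\alpha$ with $|\alpha(t)-U_i(t)|\le C_Ar$, $|\nabla\alpha|\le C_A$ and*
$$
\big\langle\min(r^2,|U_i-\alpha|^2)\big\rangle_{N_r'(t)}\le C_Ar^2\mathcal E_{Kr}(t).
$$
*Here $C_A$ depends only on $A$, $d$ and $\Lambda$.*

*Proof.* Translate so that $t=Ut=0$. Let $Z$ be uniform on $N_r(0)$, and put $V=-(Z_i-\mathbb EZ_i)/(2\operatorname{Var}Z_i)$. Then $|V|\le3A/r$. The coordinates of $Z$ are independent and symmetric about their means, so
$$
x_i=\mathbb EZ_i+\mathbb E\big[V|x-Z|^2\big]\qquad\text{for all }x\in\mathbb R^d.
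$$
Define
$$
\alpha(y)=\mathbb EZ_i+\mathbb E\big[V1_B(TZ)(|TZ|^2-2y\cdot TZ)\big].
$$
It satisfies the first two bounds. Since $\mathbb EV=0$,
$$
U_i(y)-\alpha(y)=\mathbb E\big[V1_B(TZ)(|Uy-Z|^2-|y-TZ|^2)\big]+\mathbb E\big[V1_{B^c}(TZ)(|Uy-Z|^2-|y|^2)\big].
$$
For $y\in B$ the second term is at most $C_Ar\Pr(TZ\notin B)$ in absolute value. Lemma A.3 bounds this probability, the mean square of the first term over $y\in B\cap N'_r(0)$, and the proportion of $N'_r(0)$ outside $B$. ∎

## B Proof of Approximate Local Identifiability

We first describe the limits of $U$ at points of vanishing energy. Take a sequence of pairs of models, points $t$ with $\mathcal E^*(t)\to0$, and radii $r\le\ell_1$. We suppress the sequence index. Move $t$ and $Ut$ to the origin and rescale so that $r=1$.

Along a subsequence, the endpoints of all sides converge in $[-\infty,\infty]$. This defines products of closed intervals $\Omega_\infty$ and $\Omega'_\infty$. By Lemma A.2 there are $m'\le m$ such that, in both products, factor $i$ is

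- unbounded for $i\le m'$,
- bounded and nondegenerate for $m'<i\le m$,
- equal to $\{0\}$ for $i>m$.

We regard both products as subsets of $\mathbb R^m\subset\mathbb R^d$.

**Lemma B.1.** *Along a further subsequence there is an affine isometry $L$ of $\mathbb R^m$, with $L(\Omega'_\infty)=\Omega_\infty$, such that $UY-L(Y_1,\dots,Y_m)\to0$ in probability for every $A\ge1$ and $Y$ uniform on $N'_A(0)$.*

*Its linear part is $O\oplus P$, where $O\in\mathrm O(m')$ and $P$ is a signed permutation matrix. The sides matched by $P$ are mapped onto each other.*

*Proof.* For $i\le m$, Lemma A.4 provides affine approximations of $U_i$ with bounded coefficients, and we take a convergent subsequence. The remaining coordinates of $Y$ and $UY$ tend to zero. This gives an affine limit $L$ for each integer $A$, along a diagonal subsequence. It does not depend on $A$, because $N_1'(0)$ fills at least a fixed fraction of $N'_A(0)$. Clearly $L(\Omega'_\infty)\subset\Omega_\infty$.

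In the same way $T$ has an affine limit $L':\Omega_\infty\to\Omega'_\infty$. Lemma A.3 gives
$$
|Ly-Ly'|=|y-y'|,\qquad|Ly-z|=|y-L'z|
$$
for almost all, and hence all, $y,y'\in\Omega'_\infty$ and $z\in\Omega_\infty$. So $L$ is an isometry, and the choice $y=L'z$ shows that it is onto.

It follows that $L$ maps pairs of parallel facets to pairs of parallel facets. Such pairs correspond exactly to the bounded nondegenerate factors. This gives the block form. ∎

**Labels.** Fix a small $\kappa>0$. Call $\lambda=\pm e_k$ a *$j$-label at $t$* if $|\ell_k'/\ell_j-1|\le1/2$ and
$$
\big\langle|\bar U_j(y)-\lambda\cdot\bar y|^2\big\rangle_{N'_{2\ell_j}(t)}\le\kappa^2 .
$$
This neighborhood then contains the whole $k$-th side of $\Omega'$.

Suppose $\lambda,\lambda'$ are $j$-labels at $t,t'$, where $|t-t'|_\infty\le\ell_j$. The two neighborhoods intersect in a box that fills at least a fraction $4^{-d}$ of each. On this box the mean of $|(\lambda-\lambda')\cdot\bar y|^2$ equals $|\lambda-\lambda'|^2/12$, and it is at most $4^{d+1}\kappa^2$. For small $\kappa$ we conclude that
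$$
\lambda=\lambda'\qquad\text{whenever }|t-t'|_\infty\le\ell_j.\tag{7}
$$
In particular, labels are unique.

**Lemma B.2.** *For every such $\kappa$ there is $\eta=\eta(\kappa,d,\Lambda)\in(0,1]$ with the following property. If $\mathcal E^*(t)\le\eta$, then every $j$ has a label at $t$. These labels are the rows of a signed permutation matrix $\Pi(t)$, and $\det\Pi(t)=\operatorname{sign}\det DU$.*

*Proof.* Otherwise take counterexamples with $\mathcal E^*(t)\to0$, along which all ratios $\ell_{i+1}/\ell_i$ converge. Let $m_1<\dots<m_{q-1}$ be the indices $i$ with limit zero, and set $m_0=0$, $m_q=d$.

Apply Lemma B.1 at each radius $\ell_{m_p}$, $1\le p\le q$. The linear part is $O_p\oplus P_p$, where $O_p\in\mathrm O(m_{p-1})$ and $P_p$ acts on the indices in $(m_{p-1},m_p]$. Normalized coordinates are bounded, so their convergence in probability implies convergence in mean square. Hence all labels eventually exist, and $\Pi(t)=P_1\oplus\dots\oplus P_q$.

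To compute the determinant, we follow orientation from one scale to the next. Fix $p$ and put $m=m_p$. Draw $m+1$ independent uniform points of $N_r'(t)$. Project the points, and also their images under $U$, to the first $m$ coordinates. Let $h(r)$ be the probability that the two resulting simplices are nondegenerate and have the same orientation. This is a continuous function of $r$. Consider it on
$$
I=[\ell_{m_{p+1}},\ell_{m_p}]\quad\text{if }p<q,\qquad I=(0,\ell_d]\quad\text{if }p=q.
$$

Take any sequence of radii $r\in I$ and pass to a limit by Lemma B.1. If $p=q$ or $r/\ell_{m_{p+1}}\to\infty$, the limit is an isometry of $\mathbb R^m$. Otherwise its linear part is $O\oplus P$ with $O\in\mathrm O(m)$. In both cases $h(r)$ tends to $1$ or $0$, according as the block on the first $m$ coordinates has determinant $1$ or $-1$.

Therefore $h$ eventually omits the value $1/2$ on all of $I$. For $p<q$, comparing the two endpoints of $I$ gives
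$$
\det O_{p+1}=\det O_p\det P_p.
$$
For $p=q$, fix a late member of the sequence and let $r\to0$. By differentiability, $h(r)$ tends to $1$ or $0$ according to the sign of $\det DU(t)$. Since $O_1$ is the empty block,
$$
\operatorname{sign}\det DU=\det O_q\det P_q=\prod_p\det P_p=\det\Pi(t).
$$
This contradicts the choice of the sequence. ∎

**Lemma B.3.** *Let $\kappa=\kappa(d,\Lambda)$ be small enough. If $\mathcal E^*(t)\le1$ and $\lambda=\pm e_k$ is a $j$-label at $t$, then*
$$
\big\langle|\bar U_j(y)-\lambda\cdot\bar y|^2\big\rangle_{N'_{2\ell_j}(t)}\le C\,\mathcal E_{2K\ell_j}(t).
$$

*Proof.* Rescale both boxes so that $\ell_j=\pi$. Put $N=N'_{2\pi}(t)$, $u=U_j$, $x=\pi\lambda\cdot\bar y$ and $\delta^2=\mathcal E_{2K\pi}(t)$. We may assume $\delta\le\kappa$. On $N$, the variable $x$ is uniform on $(-\pi/2,\pi/2)$.

For $i\ne k$, let $w_i\le4\pi$ be the $i$-th side length of $N$. Let $z_i\in(-1/2,1/2)$ be the corresponding centered coordinate divided by $w_i$.

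Both $u$ and the function $\alpha$ of Lemma A.4 are bounded by $C$ on $N$, so the truncation in that lemma can be dropped. Thus
$$
\langle|u-x-\beta|^2\rangle_N\le C\delta^2,\qquad\beta=b_0+b_kx+\sum_{i\ne k}b_iz_i,
$$
for suitable coefficients. The label condition gives $b:=\max_{0\le i\le d}|b_i|\le C\kappa$. It remains to show $b\le C\delta$.

*An approximate Green identity.* Let $\phi(x)=\sin x$ and $\nu=1$, or let $\phi(x)=\cos2x$ and $\nu=4$. Then $\phi''=-\nu\phi$ and $\phi'(\pm\pi/2)=0$. Let $\chi$ be smooth on $\overline{\Omega'}$, vanish on $\Omega'\setminus N$, and have zero normal derivative on all faces of $\Omega'$. Put $J=|\det DU|$.

Since $\omega$ is integrable, we can integrate along coordinate lines and obtain
$$
0=\int_\Omega\partial_j\big[\phi'(s_j)\chi(Ts)\big]\,ds=\int_N\big[-\nu\phi(u)\chi+\phi'(u)\nabla\chi\cdot(DU)^{-1}e_j\big]J\,dy,
$$
$$
0=\int_{\Omega'}\operatorname{div}\big(\phi(u)\nabla\chi\big)\,dy=\int_N\big[\phi(u)\Delta\chi+\phi'(u)\nabla\chi\cdot(DU)^\top e_j\big]\,dy.
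$$
We have $\|(DU)^\top-(DU)^{-1}\|\le2\omega$, and Lemma A.2 gives $|J-1|\le C\min(1,\omega)$. Moreover $\langle\omega\rangle_N\le C\delta$. Subtracting the two identities yields
$$
\big|\langle\phi(u)(\nu\chi+\Delta\chi)\rangle_N\big|\le C\delta\|\chi\|_{C^1}.
$$
Now let $\chi$ be independent of $y_k$, and expand $\phi(u)$ around $x$. The term of order zero vanishes because $\phi(x)$ has mean zero. Hence
$$
\big|\langle\phi'(x)\,\beta\,(\nu\chi+\Delta\chi)\rangle_N\big|\le C(\delta+b^2)\|\chi\|_{C^2}.\tag{8}
$$

*Test functions.* Fix a nonzero even bump function $\zeta\ge0$ with compact support in $(-1/2,1/2)$. Let $\chi_0=\prod\zeta(z_i)$, with the product over those $i\ne k$ for which $w_i\ge1$. In every other direction $N$ contains the whole side of $\Omega'$. So $\chi_0$ is admissible, and $\|\chi_0\|_{C^2}\le C$.

Second derivatives in the variables of $\chi_0$ contribute nothing to (8), because $\beta$ is affine. By parity, each of the following choices isolates one coefficient.

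| $\phi$ | $\chi$ | Left side of (8) is at least | $\lVert\chi\rVert_{C^2}$ is at most |
|---|---|---|---|
| $\sin x$ | $\chi_0$ | $c\lvert b_0\rvert$ | $C$ |
| $\cos2x$ | $\chi_0$ | $c\lvert b_k\rvert$ | $C$ |
| $\sin x$ | $z_i\chi_0$, for $w_i\ge1$ | $c\lvert b_i\rvert$ | $C$ |
| $\sin x$ | $\sin(\pi z_i)\chi_0$, for $w_i<1$ | $c(\pi^2w_i^{-2}-1)\lvert b_i\rvert$ | $Cw_i^{-2}$ |

In the last row the factors $w_i^{-2}$ cancel, so thin directions cause no loss. We obtain $b\le C(\delta+b^2)$. Since $b\le C\kappa$, a small $\kappa$ gives $b\le C\delta$. ∎

*Proof of Theorem 4.1.* Fix $\kappa$ as required by (7) and Lemma B.3, and then $\eta$ as in Lemma B.2. Let $G=\{\mathcal E^*\le\eta\}$. Its complement has measure at most $C\varepsilon^2$ by (6). Item 2 is (7). Item 3 follows from Lemma B.2, since $\det DU$ has constant sign.

For item 1, fix $j$ and a cell $Q$ of the $\ell_j$-grid that meets $G$. The $j$-label is a constant $\lambda$ on $G\cap Q$. For every $t\in G\cap Q$, the cell fills at least a fixed fraction of $N'_{2\ell_j}(t)$. Lemma B.3 therefore gives
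$$
\int_{G\cap Q}|\bar U_j(y)-\lambda\cdot\bar y|^2\,d\mu'\le C\mu'(Q)\,\mathcal E_{2K\ell_j}(t).
$$
If $G$ fills at least half of $Q$, averaging over $t\in G\cap Q$ bounds the left side by $C\int_Q\mathcal E_{2K\ell_j}\,d\mu'$. The remaining cells have total measure at most $2\mu'(\Omega'\setminus G)$, and the integrand is at most one. Sum over the cells and over $j$, and use (6). ∎

## C Proof of the Global Upper Bound

We derive the required isoperimetric estimate by the averaging argument of Coulhon & Saloff-Coste (1993).

*Proof of Theorem 5.1.* Let $\delta=C\varepsilon^2$ be the bound on $\mu'(\Omega'\setminus G)$. We may assume $\delta\le1/4$. Fix $j<d$, and let $\lambda_j$ be the most frequent $j$-th row of $\Pi$. Let $F\subset G$ be the set where this row takes some other given value. Put $m=\mu'(F)\le1/2$. We claim that
$$
m\le R_j(C\delta).\tag{9}
$$

This is clear if $m\le\delta$. Otherwise choose $r\le\ell_1$ with $v(r)=m$, and set
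$$
u=\big(1-\operatorname{dist}_\infty(\cdot,F)/\ell_j\big)_+.
$$
Then $u=1$ on $F$, and $u=0$ on $G\setminus F$ by item 2 of Theorem 4.1. So $\nabla u=0$ almost everywhere on $G$, and
$$
\int|\nabla u|\,d\mu'\le C\delta/\ell_j,\qquad\int u\,d\mu'\le m+\delta\le\min(2m,3/4).
$$
Consider the $Ar$-grid for a large constant $A$. If $Ar\ge\ell_1'$, it has a single cell. Otherwise each cell has measure at least $2^{-d}v'(Ar)\ge2^{-d}Av'(r)\ge4m$, by Lemma A.2. In both cases the mean of $u$ on each cell is at most $3/4$.

Summing (3) over the cells gives $m/4\le Cr\delta/\ell_j$. Thus $v(r)\ell_j/r\le C\delta$, which proves (9).

Let $F_j\subset G$ be the set where row $j$ equals $\lambda_j$. A row has only $2d$ possible values, so for $j<d$,
$$
\mu'(\Omega'\setminus F_j)\le CR_{j^*}(C\varepsilon^2).
$$
Put $F_d=\bigcap_{j<d}F_j$. The same bound holds for $j=d$, because $R_j$ is nondecreasing in $j$. A signed permutation matrix is determined by its first $d-1$ rows and its determinant. By item 3, the last row is therefore a constant $\lambda_d$ on $F_d$.

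Write $\lambda_j=\pm e_{k_j}$. Since $\operatorname{Var}\bar S_j\ge1/(12\Lambda)$, item 1 gives
$$
1-\rho(S_j,\hat S_{k_j})^2\le C\int|\bar U_j(t)-\lambda_j\cdot\bar t|^2\,d\mu'\le CR_{j^*}(C\varepsilon^2).
$$
The sets $F_j$ with $\mu'(F_j)>1-1/d$ have a common point, so their indices $k_j$ are distinct. For the other $j$ the asserted bound is trivial after enlarging $C$, and we complete the permutation arbitrarily. ∎

## D Proofs of the Lower Bounds

**Lemma D.1.** *There is a smooth family $\Phi_\tau$, $\tau\in[0,1]$, of area-preserving diffeomorphisms of $(-1/2,1/2)^2$ with $\Phi_0=\mathrm{id}$ and $\Phi_1=-\mathrm{id}$. The first derivatives of $\Phi_\tau$ and $\Phi_\tau^{-1}$, in space and in $\tau$, are bounded.*

*Proof.* At each corner use the polar chart $(\varrho,\varphi)\mapsto(\varrho/\sqrt2,2\varphi)$. It is bi-Lipschitz, preserves area, and maps a quadrant to a half plane. These charts turn the closed square into a smooth closed disc with a smooth area form. On this disc, $-\mathrm{id}$ is a smooth map that preserves area and orientation.

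Every orientation-preserving diffeomorphism of the closed disc is smoothly isotopic to the identity (Smale, 1959). If it preserves area, the isotopy can be chosen to preserve area (Moser, 1965; Banyaga, 1974). Compactness bounds the derivatives in the charts, and hence in the original coordinates. ∎

*Proof of Theorem 5.2.* Let $\delta=c\varepsilon^2$, and let $r$ attain the maximum in the definition of $R_{j^*}(\delta)$. We take $\mathbb P=\mu$ and construct a diffeomorphism $T$ of $\Omega$ and an embedding $f$. Then $g=f\circ T^{-1}$ and $\mathbb Q=T_*\mu$ form an equivalent model, with $\hat S=T(S)$.

*Case 1: $r\le\ell_{j^*}$.* Here $v(r)\le\min(1,\delta)$. Let $b=\sqrt{v(r)}/(4\pi)$, and let $T$ replace $\bar s_j$ by $\bar s_j+b\sin(2\pi\bar s_j)$. Let $f$ be the standard inclusion.

The sources $\hat S$ are independent, their density lies in $[2/3,2]$, and $\theta(g)\le Cb\le\varepsilon$. Since the sine is not affine, $1-|\rho(S_j,\hat S_j)|\ge cb^2$. All other correlations with $S_j$ vanish.

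*Case 2: $r>\ell_{j^*}$.* Put $n=j^*$, so that $2\le n<d$ and $j\in\{n,n+1\}$. Let $k<n$ be the largest index with $\ell_k\ge r$. Set $w=\ell_{n+1}/8$ and $\gamma=\ell_n/\ell_{n+1}$. For $0<\varrho\le r$, the corner
$$
\Omega_\varrho=\{s\in\Omega:\ s_i+\ell_i/2\le\varrho\text{ for }i\le k\}
$$
has measure $(\varrho/r)^kv(r)$.

Choose a smooth function $\tau(s_1,\dots,s_k)\in[0,1]$ that equals $1$ on $\Omega_{r/4}$, vanishes outside $\Omega_{r/4+w}$, and satisfies $|\nabla\tau|\le C/w$. Let $T$ apply $\Phi_{\tau}$ to $(\bar s_n,\bar s_{n+1})$ and fix all other coordinates. This is a diffeomorphism that preserves $\mu$.

Conditionally on $\tau$, the correlation of $S_j$ and $\hat S_j$ is $1$ when $\tau=0$ and $-1$ when $\tau=1$. The conditional means and variances do not depend on $\tau$. Since $\Pr(\tau=0)\ge1/2$ and $\Pr(\tau=1)\ge4^{-d}v(r)$,
$$
0\le\rho(S_j,\hat S_j)\le1-4^{-d}v(r).
$$
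The correlation of $S_j$ with the other rotated coordinate is at most $\Pr(0<\tau<1)\le1/2$ in absolute value. The remaining correlations vanish. This is the required error.

It remains to choose $f$. Outside the wall $\Omega_{r/4+w}\setminus\Omega_{r/4}$, the matrix $DT$ is orthogonal. Inside it, the off-diagonal entries in row $n$ of $DT$ and $(DT)^{-1}$ are bounded by $C\gamma$. All their other entries are bounded by $C$. We share the factor $\gamma$ equally between the two models.

Let $W=\Omega_{r/4+2w}\setminus\Omega_{r/4-w}$, so that $\mu(W)\le Cv(r)w/r$. Choose a smooth $\zeta:\mathbb R^d\to[0,1]$ that equals $1$ on the wall and $0$ on $\Omega\setminus W$. Let $H$ be the diagonal matrix with $n$-th entry $\gamma^{-\zeta/2}$ and all other entries $\gamma^{\zeta/2}$.

By the theorem of Nash (1954) and Kuiper (1955), every smooth Riemannian metric on a closed $d$-ball is induced by a $C^1$ embedding into $\mathbb R^{d+1}$. So there is an embedding $f$ with $Df^\top Df=H^2$ on $\Omega$.

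The singular values of $Df$ are those of $H$, and the singular values of $Dg\circ T$ are those of $H(DT)^{-1}$. Both matrices are orthogonal outside $W$. By the entry bounds above, both matrices and their inverses have norm at most $C\sqrt\gamma$ on $W$. Therefore
$$
\theta(f)^2+\theta(g)^2\le C\gamma\,\mu(W)\le C\,v(r)\,\ell_n/r\le C\delta\le\varepsilon^2.\qquad∎
$$

**Remark D.2.** We record three variants of the construction.

- For $D\ge3d$ one can use the explicit smooth embedding $f(s)=M^{-1}\big(s,\ (H_{ii}\cos Ms_i,\ H_{ii}\sin Ms_i)_{i\le d}\big)$ with $M$ large. It satisfies $Df^\top Df=H^2+O(M^{-2})$.
- The choice $f=\mathrm{id}$ gives $\theta(g)^2\le C\gamma^2\mu(W)$. This loses only a factor $\gamma$.
- On the unit cube with $d\ge3$, take $n=2$, $k=1$, $r=1$, and let $w\to0$. Put $\gamma=1/w$, and give $H$ the entry $\gamma^{-\zeta/2}$ in both rotated coordinates. The error stays bounded below. The $p$-th powers of the pointwise distortions have integral $O(w^{1-p/2})$, which tends to zero for $p<2$.

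*Proof of Corollary 5.3.* The upper bound follows from Theorem 5.1.

For standardized vectors, $2d\,(1-\mathrm{MCC}(S,S'))=\min_P\mathbb E|S-PS'|^2$, where $P$ ranges over signed permutations. Hence $\sqrt{1-\mathrm{MCC}}$ satisfies the triangle inequality. Every estimator returns the same encoder for the two models of Theorem 5.2 with $j=d-1$. For one of them, its error is at least a quarter of the value of $1-\mathrm{MCC}$ between the two models. ∎

*Proof of Proposition 3.1.* Let $b=\varepsilon/h\le1$ and
$$
f(s)=(b^{-1}+s_2)(\sin bs_1,\cos bs_1).
$$
The singular values of $Df$ are $1$ and $1+bs_2$, so $\theta(f)\le C\varepsilon$.

The coordinate $X_1$ is odd in $S_1$, and hence uncorrelated with $S_2$ and $X_2$. The best affine function is therefore $X_2$. With $m=\mathbb E\cos bS_1$,
$$
X_2=m(b^{-1}+S_2)+(b^{-1}+S_2)(\cos bS_1-m).
$$
The first term has variance at most $h^2$. The second is uncorrelated with $S_2$ and has variance at least $cb^2$. Thus $1-\rho(S_2,X_2)^2\ge c\min(1,b^2/h^2)$, which is the claim. ∎
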